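# No-Regret Learning for Prediction and Control – From Increasing Permanence to Almost Sure Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calliess showed that no-regret learning of a noise-free, representable target drives the prediction error to zero *with increasing permanence*: the error is small on arbitrarily long stretches, but may keep returning. We convert any no-regret regression algorithm, used as a black box, into one whose error converges in the ordinary sense. Convergence holds almost surely under feedback and martingale noise of bounded variance. It needs no compactness, convexity or excitation, and it costs an additive constant in regret. If the target lies at distance $r$ from the model class, the limiting error is at most $2r$, and the factor 2 is optimal. We also bound the number of errors above every level and give matching lower bounds. Further, we prove that learnability with increasing permanence is equivalent to learnability in the ordinary sense. As an application, we obtain almost sure asymptotic tracking in model-reference adaptive control.

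## 1 Introduction

A regret bound controls the average error of a learner. In a feedback loop this is often too little, because a vanishing average is compatible with large errors that recur forever.

Calliess [6] asked what regret alone says about individual errors. His main result [6, Thm. 3] is that, for exact observations of a target in the model class, the losses of a no-regret algorithm vanish with increasing permanence (i.p.). He deduced the same property for the tracking error of an adaptive controller [6, Thm. 5]. Stronger guarantees and a systematic treatment of noise and model error were left open.

For an unmodified algorithm, ordinary convergence can fail. We therefore ask whether a no-regret algorithm can always be *turned into* a convergent one. Our main result, Thm. 1, shows that it can, even if labels are noisy, inputs depend on past noise, and the target lies outside the class. The ordinary convergence guarantees we know of require exact labels, a totally bounded class, or a countable list of models fixed in advance (Sec. 3.1). Thm. 1 requires none of these.

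Three results complement it. Thm. 2 shows that its bounds are sharp. Thm. 3 shows that, for convex classes, convergence is possible with models chosen from the class before the input is seen. Thm. 4 shows that i.p. convergence defines the same learnable classes as ordinary convergence.

Sec. 2 introduces an aggregation rule and its guarantee. Sec. 3 applies it to online regression, and Sec. 4 to control. The longer proofs are in Sec. 6.

## 2 Almost Sure Convergence by Aggregation

Let $B$ be the closed Euclidean unit ball of $\mathbb R^q$ and $\mathcal X$ a measurable input space. We write $a_+=\max(a,0)$. Logarithms are natural.

**Definition 1** ([6]). A sequence $a_t\ge0$ *vanishes with increasing permanence* if, for every $\epsilon>0$, there are arbitrarily long and arbitrarily late time intervals on which $a_t\le\epsilon$.

**Example 1.** Take the models $\theta e^{-x^2}$ with $\theta\in[-1,1]$, target zero and exact labels. Greedy Projection [20] with squared loss, step size $t^{-1/2}$ and $\theta_1=1$ gives
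$$\theta_{t+1}=\big(1-2t^{-1/2}e^{-2x_t^2}\big)\theta_t .$$
Let $x_t=0$ for $t\in\{4^2,4^3,\dots\}$ and $x_t=t$ otherwise. The subtracted terms lie in $(0,1/2]$ and are summable, so $\theta_t$ decreases to some $\theta_\infty>0$. The error therefore exceeds $\theta_\infty$ infinitely often.

**Definition 2.** A *$\sigma$-process* consists of a filtration $(\mathcal G_t)$, inputs $x_t\in\mathcal X$ and labels $y_t=\mu_t+w_t$. The input $x_t$ and the mean $\mu_t\in B$ are $\mathcal G_t$-measurable, $y_t$ is $\mathcal G_{t+1}$-measurable, and
$$\mathbb E[w_t\mid\mathcal G_t]=0,\qquad \mathbb E[w_tw_t^\top\mid\mathcal G_t]\preceq\sigma^2I .$$
The process has *target* $f$ if $\mu_t=f(x_t)$ for all $t$.

Consider countably many experts $j$, with weights $\pi_j>0$ of sum at most 1 and radii $\rho_j\ge0$. One of them, $j=0$, has radius zero. At time $t$, expert $j$ computes a centre $g_{j,t}\in B$ measurably from $x_t$ and the past data. It *misses* if $\|g_{j,t}-\mu_t\|>\rho_j$.

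Put $V=\sigma^2+16$ and $K_{j,1}=\pi_j$. The aggregated prediction is
$$\hat y_t=\arg\min_{p\in\mathbb R^q}\sum_jK_{j,t}\big(\|p-g_{j,t}\|-\rho_j\big)_+^2 .\tag{1}$$
Let $\hat y_t+d_{j,t}$ be the projection of $\hat y_t$ onto the ball with centre $g_{j,t}$ and radius $\rho_j$. After observing $y_t$, set
$$z_{j,t}=\frac{\langle d_{j,t},y_t-\hat y_t\rangle}{4V},\qquad v_{j,t}=\frac{\|d_{j,t}\|^2}{16V},\qquad K_{j,t+1}=K_{j,t}\Big(1+z_{j,t}+\frac{z_{j,t}^2-v_{j,t}}2\Big).\tag{2}$$

**Lemma 1.** *The rule (1)–(2) is well defined and predicts in $B$.*

*(i) On every $\sigma$-process there is a random variable $\xi\ge0$, with $\mathbb P(\xi>a)\le e^{-a}$ for $a\ge0$, such that for all $j$ and $T$*
$$\sum_{t\le T}\big(\|\hat y_t-\mu_t\|-2\rho_j\big)_+^2\le16V\Big(\log\frac1{\pi_j}+\xi\Big)+8\,\#\{t\le T: j\text{ misses}\}.$$

*(ii) On every sequence with $\|y_t\|\le3$,*
$$\sum_{t\le T}\|\hat y_t-y_t\|^2\le\sum_{t\le T}\|g_{0,t}-y_t\|^2+8V\log\frac1{\pi_0}.$$

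By (i), almost surely, every expert with finitely many misses certifies
$$\limsup_t\|\hat y_t-\mu_t\|\le2\rho_j.\tag{3}$$
The expert may be chosen after seeing the whole sample path.

**Remark 1.** The rule is a form of defensive forecasting [16]. Its use for set-valued experts is due to Kosoy [10], and Appel and Kosoy [1] minimise a wealth-weighted sum of squared Hellinger distances as in (1). The quadratic correction in (2), in the spirit of Catoni [7], lets us treat unbounded noise and keep the pathwise bound (ii).

### 2.1 Stable systems with asymptotically bounded disturbances

The following standard estimate transfers bounds of this type through stable dynamics.

**Lemma 2.** *Let $\beta_i\ge0$ have finite sum $\Lambda$, let $b_t\ge0$ be bounded, and suppose $0\le a_{t+1}\le\sum_{i=0}^{t-1}\beta_ib_{t-i}$. Then $\limsup a_t\le\Lambda\limsup b_t$, and for every $c\ge0$*
$$\sum_{t\le T}(a_{t+1}-\Lambda c)_+^2\le\Lambda^2\sum_{t\le T}(b_t-c)_+^2 .$$

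*Proof.* We have $(a_{t+1}-\Lambda c)_+\le\sum_{i<t}\beta_i(b_{t-i}-c)_+$. Young's convolution inequality gives the second claim. Dominated convergence, with any $c>\limsup b_t$, gives the first. ∎

## 3 Convergent Online Regression

### 3.1 Background: no-regret algorithms and earlier convergence results

Let $\mathcal H$ be a non-empty class of measurable maps $\mathcal X\to B$. Any class of finite diameter in the supremum norm, as in [6, Thm. 5], takes this form after translation and rescaling. A *learner* $L$ maps a finite list $S$ of input–label pairs and an input $x$ measurably to a prediction $L(S;x)\in B$.

A learner $A$ is *no-regret* for $\mathcal H$ if there is $\Delta(T)=o(T)$ such that, on every sequence with $\|y_t\|\le3$, its predictions $a_t$ satisfy
$$\sum_{t\le T}\|a_t-y_t\|^2\le\inf_{h\in\mathcal H}\sum_{t\le T}\|h(x_t)-y_t\|^2+\Delta(T).\tag{4}$$
For linear models with bounded features and a bounded closed convex parameter set, Greedy Projection gives $\Delta(T)=O(\sqrt T)$.

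Several results on ordinary convergence are known. With exact labels, Doron-Arad, Mehalel and Mossel [9, App. A.5] prove it for totally bounded classes. Daskalakis and Golowich [8] control errors across scales through the sequential fat-shattering dimension, also with exact labels. For Hölder targets and bounded inputs, [5] gives convergence up to the size of the observation errors.

With noise, Wu, He and Gu [18] bound the number of $\epsilon$-suboptimal rounds of a bandit algorithm for all $\epsilon$ at once. They assume sub-Gaussian noise, finite covering numbers and finite eluder dimension. Kosoy [10] obtains convergence for a given countable list of set-valued models, and [1] gives bounds for finite lists and finite covers. Noguchi [12] characterises the sets of measures with which a prior can weakly merge. For noisy classification, the bounds of [2, 17] for infinite classes grow with the horizon. In stochastic adaptive control, the guarantees of [4, 11, 19] concern cumulative or time-averaged tracking errors.

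### 3.2 Replaying a no-regret algorithm on artificial labels

We first extract countably many experts from $A$. The construction adapts the enumeration of mistake times in [2] and its real-valued version in [14].

Fix an ordered maximal set $U$ of unit vectors with pairwise distances at least 1. A volume comparison gives $|U|\le3^q$. By maximality, every $v\in\mathbb R^q$ has some $u\in U$ with $\langle u,v\rangle\ge\|v\|/2$.

A *script* is a finite, possibly empty, list $s=((t_1,u_1),\dots,(t_n,u_n))$ with $t_1<\dots<t_n$ and $u_i\in U$. Its prediction at time $t$ is
$$g_{s,t}=A\big((x_{t_i},3u_i)_{i:\,t_i<t};\,x_t\big).$$
Thus a script uses the observed inputs but none of the observed labels. Define
$$\kappa(\gamma)=\max\big(\{0\}\cup\{n\ge1:\Delta(n)>n\gamma\}\big),$$
which is finite for $\gamma>0$.

**Lemma 3.** *For every $h\in\mathcal H$, $\gamma>0$ and finite or infinite input sequence, some script $s$ of length at most $\kappa(\gamma)$ satisfies $\|g_{s,t}-h(x_t)\|\le\gamma$ at all times not listed in $s$.*

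*Proof.* Go through the times in order, starting with the empty script. At time $t$, let $a$ be the prediction of the current script and let $v=h(x_t)$. If $\|v-a\|>\gamma$, append $(t,u)$ for the first $u\in U$ with $\langle u,v-a\rangle\ge\|v-a\|/2$. This changes no prediction up to time $t$. Since $a,v\in B$,
$$\|a-3u\|^2-\|v-3u\|^2=6\langle u,v-a\rangle+\|a\|^2-\|v\|^2\ge3\|v-a\|-2\|v-a\|>\gamma .$$
After $n\ge1$ entries, $A$ has regret greater than $n\gamma$ on the artificial list. Hence $n\le\kappa(\gamma)$. ∎

For $k\ge0$ put $\gamma_k=2^{-k-2}$. Let $\tau_k(h)$ be the last time in the script just constructed with $\gamma=\gamma_k$, or 1 if that script is empty. It depends on the inputs and is always finite. Let $N(\gamma)\le\infty$ be the least size of a $\gamma$-net of $\mathcal H$, taken within $\mathcal H$, in the supremum norm.

The converted learner $A^\sharp$ runs (1)–(2) with the following experts.

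1. Expert 0 has weight $1/2$. It runs $A$ on the data, with labels projected onto $3B$.
2. Each script is a centre, of mass $\frac14\prod_i\big(2\cdot3^q\,t_i(t_i+1)\big)^{-1}$. For each $k$ with $N(\gamma_k)<\infty$, each member of a fixed minimal $\gamma_k$-net is also a centre, of mass $2^{-k-2}/N(\gamma_k)$.
3. For every centre, every $k\ge0$ and every integer $1\le l\le2^{k+4}$, there is an expert with radius $l\gamma_k$. Its weight is $2^{-2k-6}$ times the mass of the centre.

Scripts and nets each have total mass at most $1/2$, so the weights sum to at most 1.

### 3.3 Almost sure convergence of the prediction error

Define
$$\Gamma_k(h,T)=\min\Big\{\kappa(\gamma_k)\big(q+\log\min\{T,\tau_k(h)\}\big),\ \log N(\gamma_k)\Big\}.$$
Along every input sequence, this stays bounded as $T\to\infty$.

**Theorem 1.** *Let $A$ be no-regret for $\mathcal H$, and let $\sigma\ge0$. The learner $A^\sharp$ has the following properties.*

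*(a) It satisfies (4) with regret bound $\Delta(T)+6V$.*

*(b) On every $\sigma$-process, almost surely,*
$$\limsup_t\|\hat y_t-\mu_t\|\le2\inf_{h\in\mathcal H}\limsup_t\|h(x_t)-\mu_t\|.$$
*In particular, $\hat y_t-f(x_t)\to0$ almost surely if the process has target $f\in\mathcal H$.*

*(c) On every $\sigma$-process there is $\xi\ge0$ with $\mathbb P(\xi>a)\le e^{-a}$ such that, simultaneously for all $h\in\mathcal H$, $T\ge1$ and $k\ge0$,*
$$\sum_{t\le T}\big(\|\hat y_t-\mu_t\|-2r-2^{-k}\big)_+^2\le50V\big(\Gamma_k(h,T)+k+2+\xi\big),$$
*where $r=\max_{t\le T}\|h(x_t)-\mu_t\|$.*

*Proof.* Part (a) follows from Lem. 1(ii), since $8\log2<6$.

For (c), take $l=\lceil r/\gamma_k\rceil+1$. As $r\le2$, we have $l\le2^{k+4}$. The radius $\rho=l\gamma_k$ satisfies
$$\rho\ge r+\gamma_k,\qquad2\rho\le2r+2^{-k}.$$
Take the script of Lem. 3 for $h$ and $\gamma_k$, and delete its entries after time $T$. Let $n\le\kappa(\gamma_k)$ be the remaining length. The expert with this centre and radius $\rho$ misses at most $n$ times up to $T$. Since $\log12<5/2$, its weight satisfies
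$$\log(1/\pi)\le(2k+8)\log2+\tfrac52\,n\big(q+\log\min\{T,\tau_k(h)\}\big).$$
If $N(\gamma_k)<\infty$, we may instead use the net point nearest to $h$. That expert has no misses up to $T$, and $\log(1/\pi)=(3k+8)\log2+\log N(\gamma_k)$.

Apply Lem. 1(i) to the expert corresponding to the minimum in $\Gamma=\Gamma_k(h,T)$. The sum in (c) is at most
$$16V\big((3k+8)\log2+\tfrac52\Gamma+\xi\big)+8\Gamma\le50V(\Gamma+k+2+\xi).$$

For (b), fix a path with $\xi<\infty$, and fix $h$, $k$ and $t_0$. Choose $\rho$ as above, now with $r=\sup_{t\ge t_0}\|h(x_t)-\mu_t\|$. The full script with this radius misses finitely often. By (3), the limiting error is at most $2r+2^{-k}$. Let $k,t_0\to\infty$ and take the infimum over $h$. ∎

For a target in $\mathcal H$, part (c) bounds the number of errors above $2^{1-k}$ by $4^k$ times its right-hand side. For instance, let $q=1$ and $\Delta(T)=O(T^{1-1/p})$. With probability at least $1-\delta$, for all $\epsilon\in(0,1]$ and $T\ge2$, the number of errors above $\epsilon$ up to time $T$ is
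$$O\big(V\epsilon^{-2}\,[\epsilon^{-p}\log T+\log(1/\delta)]\big).\tag{5}$$
The logarithm stops growing at the finite time $\tau_k(f)$. For comparison, (4) alone gives the count $\Delta(T)/\epsilon^2$ for exact labels.

**Remark 2.** Parts (a) and (b) need only finitely many active experts at each time. Any expert $j\ne0$ can be left out of (1), with $d_{j,t}=0$, until a prescribed time. The proof of Lem. 1 still applies if these rounds count as misses. The number of running copies of $A$ can therefore grow arbitrarily slowly.

#### 3.3.1 Optimality of the bounds

**Theorem 2.** *Let $q=1$ and $\mathcal X=\mathbb N$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.*

*(a) Let $\mathcal H$ consist of the constants in $[-1,1]$, let $x_t=t$, and let $0<r\le1/2$. For every learner there is a target $f$ within uniform distance $r$ of $\mathcal H$ such that $\limsup_t|\hat y_t-f(x_t)|\ge2r$ with probability at least $1/3$.*

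*(b) For $p\ge2$, the class $\mathcal H_p=\{h:\sum_x|h(x)|^p\le1\}$ has a no-regret algorithm with $\Delta(T)=O(T^{1-1/p})$. There is $c_p>0$ with the following property. For every $\epsilon\in(0,1/3]$, all sufficiently large $T$ and every learner, some $f\in\mathcal H_p$ and some input sequence force at least*
$$c_p\,\sigma^2\epsilon^{-2-p}\log T$$
*errors above $\epsilon$ by time $T$, with probability at least $1/2$.*

Hence the factor 2 in Thm. 1 cannot be lowered. For $\sigma\ge1$, $p\ge2$ and fixed $\delta<1/2$, the bound (5) has the optimal order in $\sigma$, $\epsilon$ and $T$ once $T$ is large.

#### 3.3.2 Convergent models for convex classes

The learner $A^\sharp$ need not predict with a member of $\mathcal H$. For convex classes we can also follow the parameter-update protocol of [6], in which a model is selected before $x_t$ is known.

**Theorem 3.** *Suppose that $\mathcal H$ is convex, admits a no-regret algorithm, and has a countable subset that is dense for pointwise convergence. There is a rule selecting $h_t\in\mathcal H$ from $(x_i,y_i)_{i<t}$ with the following property. For every $\sigma$ and every $\sigma$-process with target $f\in\mathcal H$, almost surely, $h_t$ converges uniformly on $\mathcal X$ and*
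$$\|h_t(x_t)-f(x_t)\|\to0 .$$

The density condition holds whenever $h_\theta(x)$ is continuous in a parameter $\theta$ from a separable metric space. The rule does not use $\sigma$. We claim no regret bound for it, and its limit may differ from $f$.

### 3.4 Learnability with increasing permanence

In [6], i.p. convergence is proposed as the basis of a more general notion of online learnability. When the guarantee must hold for arbitrary inputs, the learnable classes turn out to be the same.

**Theorem 4.** *(a) Let the members of $\mathcal H$ and the predictions take values in any metric space, and let labels be exact. If some learner's errors have lower limit zero for every target in $\mathcal H$ and every input sequence, then some learner's errors converge to zero in all these cases.*

*(b) For $B$-valued classes, call a process* Gaussian *if it has a target in $\mathcal H$ and each $w_t$ is $\mathcal N(0,I)$ and independent of $\mathcal G_t$. The following are equivalent.*

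1. *Some learner has $\liminf_t\|\hat y_t-\mu_t\|=0$ with positive probability on every Gaussian process.*
2. *Some learner's errors almost surely vanish with increasing permanence on every Gaussian process.*
3. *For every $\sigma$, some learner has $\hat y_t-\mu_t\to0$ almost surely on every $\sigma$-process with target in $\mathcal H$.*

*For countable $\mathcal X$, these conditions hold exactly when $\mathcal H$ is separable in the supremum norm.*

Part (a) assumes less than the conclusion of [6, Thm. 3] for squared-distance losses.

**Remark 3.** Thm. 1 would be false if (4) were assumed only for exact labels. Consider $h_a(x)=a_x/2+\sum_{i\ge1}a_i4^{-i}$ on $\mathbb N$, for $a\in\{0,1\}^{\mathbb N}$. One exact label reveals $a$, so the regret on exact labels can be kept bounded. But the class is uncountable and $1/6$-separated, so by Thm. 4(b) it is not learnable under Gaussian noise.

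## 4 Convergent Model-Reference Adaptive Control

Consider a feedback-linearising controller that cancels an unknown term $f:\mathcal X\to B$ with a prediction $\hat y_t$, as in [6, Sec. 4]. We allow a process disturbance $\nu_t$, so the discrete-time tracking error obeys
$$e_{t+1}=Me_t+G\big(f(x_t)-\hat y_t\big)+\nu_t .$$
Here $M$ has spectral radius below 1 and $G$ is a fixed input matrix. We assume that the states $x_t$ and measurements $y_t=f(x_t)+w_t$ form a $\sigma$-process.

Exact cancellation under the same disturbances would give $e^\circ_{t+1}=Me^\circ_t+\nu_t$, with $e^\circ_1=e_1$. Put $\Lambda=\sum_{i\ge0}\|M^iG\|$.

**Theorem 5.** *Let the controller use $A^\sharp$. Then, almost surely,*
$$\limsup_t\|e_t-e_t^\circ\|\le2\Lambda\inf_{h\in\mathcal H}\|f-h\|_\infty .$$
*Moreover, with $\xi$ as in Thm. 1, for all $h\in\mathcal H$, $k$ and $T$,*
$$\sum_{t\le T}\Big(\|e_{t+1}-e^\circ_{t+1}\|-\Lambda\big(2\|f-h\|_\infty+2^{-k}\big)\Big)_+^2\le50V\Lambda^2\big(\Gamma_k(h,T)+k+2+\xi\big).$$
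*In particular, if $f\in\mathcal H$ and $\nu_t=0$, then $e_t\to0$ almost surely.*

*Proof.* We have $e_{t+1}-e^\circ_{t+1}=\sum_{i<t}M^iG\,(f(x_{t-i})-\hat y_{t-i})$. Apply Lem. 2 with $\beta_i=\|M^iG\|$, and then Thm. 1. If $\nu_t=0$, then $e_t^\circ\to0$. ∎

The same proof covers a nonlinear contraction in place of $M$, with fixed point 0 and Lipschitz constant $\lambda$, by taking $\beta_i=\lambda^i\|G\|$.

### 4.1 Example – pendulum control

Suppose the unknown torque on a pendulum is a combination of $d$ fixed Gaussian basis functions with weights in a compact convex set. Then $\log N(\gamma)=O(d\log(2/\gamma))$. By Thm. 5, with probability at least $1-\delta$, the deviation $\|e_t-e_t^\circ\|$ exceeds $\epsilon\le1$ in at most
$$O\big(\epsilon^{-2}[d\log(2/\epsilon)+\log(1/\delta)]\big)$$
rounds over the infinite horizon. The constant depends on the plant, the weight bound and $\sigma$.

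Now suppose we know only that the torque lies in a ball of the Gaussian reproducing kernel Hilbert space on the whole state space. This class is not totally bounded, but Greedy Projection is no-regret for it. Hence $e_t-e_t^\circ\to0$ almost surely, even if the disturbances drive the state out of every bounded set.

## 5 Conclusions

Every no-regret regression algorithm yields a learner whose errors converge almost surely, with the same regret up to a constant. Its dependence on model error is optimal, and so is its number of large errors on the classes of Thm. 2. The main limitation is computational: Thm. 1(c) uses every script, and we have no efficient implementation that keeps this bound.

## 6 Supplementary material

### 6.1 Derivation of Lem. 1

Put $\psi(z)=1+z+z^2/2\ge1/2$. The multiplier in (2) is $m_{j,t}=\psi(z_{j,t})-v_{j,t}/2$.

**The rule is well defined.** Suppose inductively that the $K_{j,t}$ are positive and summable. The objective in (1) is finite and continuously differentiable, and expert 0 makes it strongly convex. Projecting $p$ onto $B$ increases none of its terms, so its unique minimiser lies in $B$. This minimiser is measurable, since the objective is continuous in $p$ and measurable in the data. The first-order condition is
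$$\sum_jK_{j,t}\,d_{j,t}=0.\tag{6}$$
The point $\hat y_t+d_{j,t}$ lies on the segment from $\hat y_t$ to $g_{j,t}$, hence in $B$. Thus $\|d_{j,t}\|\le2$ and $v_{j,t}\le1/64$. For given $y_t$, the multipliers are positive and bounded uniformly in $j$, which completes the induction.

**Proof of (i).** We drop indices where possible. Let $\bar z=\mathbb E[z\mid\mathcal G_t]=\langle d,\mu_t-\hat y_t\rangle/(4V)$. We have
$$\mathbb E[z^2\mid\mathcal G_t]\le\frac{(\sigma^2+4)\|d\|^2}{16V^2}\le v .$$
Hence $\mathbb E[m\mid\mathcal G_t]\le1+\bar z$, and by (6) the sum $\sum_jK_{j,t}$ is a supermartingale.

Next, $m\ge(1-v)\psi(z)$ and $\psi(z)\psi(-z)=1+z^4/4\ge1$. Therefore $1/m\le\psi(-z)/(1-v)$. Using $1/(1-v)\le e^{3v/2}$, we get
$$\mathbb E[1/m\mid\mathcal G_t]\le\frac{1-\bar z+v/2}{1-v}\le e^{-\bar z+2v}=e^{-Q_{j,t}/(8V)},\tag{7}$$
where
$$Q_{j,t}=2\langle d,\mu_t-\hat y_t\rangle-\|d\|^2=\|\hat y_t-\mu_t\|^2-\|\hat y_t+d-\mu_t\|^2 .$$
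Let $R_{j,T}=\sum_{t\le T}Q_{j,t}$. It follows that
$$Z_T=\frac12\sum_j\Big(K_{j,T+1}+\frac{\pi_j^2\,e^{R_{j,T}/(8V)}}{K_{j,T+1}}\Big)$$
is a non-negative supermartingale with $Z_0\le1$. Put $\xi=(\log\sup_TZ_T)_+$. Ville's maximal inequality gives $\mathbb P(\xi>a)\le e^{-a}$. The arithmetic–geometric mean inequality gives $\pi_je^{R_{j,T}/(16V)}\le Z_T$, so
$$R_{j,T}\le16V\big(\log(1/\pi_j)+\xi\big).\tag{8}$$

If $j$ does not miss at time $t$, then $\mu_t$ lies in the ball onto which we project. Then $\langle d,\mu_t-\hat y_t-d\rangle\ge0$ and $\|\hat y_t-\mu_t\|\le\|d\|+2\rho_j$. Hence
$$\big(\|\hat y_t-\mu_t\|-2\rho_j\big)_+^2\le\|d\|^2\le Q_{j,t}.$$
If $j$ misses, the left-hand side is at most $4\le Q_{j,t}+8$. Summing and using (8) proves (i).

**Proof of (ii).** If $\|y_t\|\le3$, then $z^2\le v$. So $m\le1+z$, and (6) gives $\sum_jK_{j,t}\le1$ for all $t$. The calculation in (7) now holds pathwise and gives $m\ge e^{z-2v}$. Since $d_{0,t}=g_{0,t}-\hat y_t$,
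$$1\ge K_{0,T+1}\ge\pi_0\exp\Big(\frac1{8V}\sum_{t\le T}\big(\|\hat y_t-y_t\|^2-\|g_{0,t}-y_t\|^2\big)\Big).$$
Taking logarithms proves (ii). ∎

### 6.2 Derivation of Thm. 2

**(a)** Let $b_t$ be independent Bernoulli variables with means $c/t$, independent of the noise. Consider the random targets $f^\pm(t)=\pm2rb_t$. Each is at distance $r$ from the constant $\pm r$.

Let $P_\pm$ be the resulting laws of the label sequence, and let $P_0$ be the law of pure noise. Bounding each coordinate's relative entropy by its $\chi^2$-divergence gives
$$\mathrm{KL}(P_\pm\|P_0)\le\sum_t(c/t)^2\big(e^{4r^2/\sigma^2}-1\big).$$
By Pinsker's inequality, $P_+$ and $P_-$ are within $1/3$ in total variation for small $c>0$.

Every label sequence belongs to at least one of the events
$$E_\pm=\Big\{\sum_tt^{-1}\,\mathbf 1\{\pm\hat y_t\le0\}=\infty\Big\}.$$
Hence $P_+(E_+)+P_-(E_-)\ge2/3$. By symmetry, assume $P_+(E_+)\ge1/3$.

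The variable $b_t$ is independent of the past, which determines $\hat y_t$. By the conditional Borel–Cantelli lemma, almost surely on $E_+$, there are infinitely many $t$ with $b_t=1$ and $\hat y_t\le0$. At these times the error is at least $2r$. Averaging over $(b_t)$ yields a fixed target with the stated property.

**(b)** For a horizon $T$, run projected gradient descent on $[-1,1]^{\mathbb N}$ from 0 with constant step $\eta$. At most $T$ coordinates are visited. On these, every $h\in\mathcal H_p$ has squared Euclidean norm at most $T^{1-2/p}$, by Hölder's inequality. Gradients have norm at most 8, so the usual analysis [20] bounds the regret by
$$\frac{T^{1-2/p}}{2\eta}+32\eta T .$$
For $\eta=T^{-1/p}/8$ this equals $8T^{1-1/p}$. Restarting on blocks of doubling length gives $\Delta(T)=O(T^{1-1/p})$.

For the lower bound, put
$$m=\lfloor(3\epsilon)^{-p}\rfloor,\qquad K=\lfloor\sqrt T\rfloor,\qquad n=\Big\lfloor\frac{\sigma^2\log K}{36\epsilon^2}\Big\rfloor .$$
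For large $T$ we have $K\ge256$, $mKn\le T$ and $n\ge\sigma^2\log T/(100\epsilon^2)$.

Take $m$ disjoint groups of $K$ inputs. Mark one input in each group, uniformly and independently. Let $f=3\epsilon$ on marked inputs and $f=0$ elsewhere, so $f\in\mathcal H_p$. Present each of the $mK$ inputs $n$ times.

In each group, guess the mark to be an input at which more than half of the predictions exceed $3\epsilon/2$, choosing arbitrarily if there is no unique such input. The guess is right if the group has fewer than $n/2$ errors above $\epsilon$.

Comparing with pure noise in that group, the mutual information between its mark and all the labels is at most $9n\epsilon^2/(2\sigma^2)\le\frac18\log K$. By Fano's inequality, the guess is right with probability at most $\frac18+\frac{\log2}{\log K}\le\frac14$. By Markov's inequality, with probability at least $1/2$, at least half of the guesses are wrong. There are then at least $mn/4$ errors above $\epsilon$. Averaging over the marks yields a fixed target, and $m\ge(3\epsilon)^{-p}/2$ gives the bound. ∎

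### 6.3 Derivation of Thm. 3

**Step 1: a uniformly concave potential.** We follow the martingale approach to uniform convexity of Pisier [13], which was connected to online learning in [15].

A *tree* is a finite martingale $H_i=H_{i-1}+\zeta_iD_i$ with values in $\mathcal H$. Here the $\zeta_i$ are independent uniform signs, and the function $D_i$ is determined by the earlier signs. For $\gamma>0$, let $J$ count the steps with $\|D_i\|_\infty>\gamma$. Let $\Psi_\gamma(h)$ be the supremum of $\mathbb EJ$ over trees starting at $h$. We show that $\Psi_\gamma$ is bounded.

Fix $m$, and let $i_1<\dots<i_m$ be the first $m$ counted steps. If there are too few, append steps with $D_i=0$ and use these. At a counted step, choose an input $x_\ell$ and a unit vector $u_\ell$, determined by the earlier signs, with $\langle u_\ell,D_{i_\ell}(x_\ell)\rangle>\gamma$. At appended steps, use a fixed input and unit vector. If $H$ is the terminal value of the tree, the martingale property gives
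$$\mathbb E\sum_{\ell\le m}\zeta_{i_\ell}\langle u_\ell,H(x_\ell)\rangle=\mathbb E\sum_{\ell\le m}\langle u_\ell,D_{i_\ell}(x_\ell)\rangle\ge\gamma m\,\mathbb P(J\ge m).$$

Apply Lem. 3 to $H$ and $x_1,\dots,x_m$ with tolerance $\gamma/4$, and write $\kappa=\kappa(\gamma/4)$. On each path, the sum on the left is at most
$$\frac{\gamma m}4+2\kappa+\max_s\sum_{\ell\le m}\zeta_{i_\ell}\langle u_\ell,g_{s,\ell}\rangle ,$$
where $s$ ranges over at most $(1+3^qm)^\kappa$ scripts. For fixed $s$, the last sum is a martingale with increments in $[-1,1]$. Hoeffding's exponential moment bound shows that the expected maximum is at most $\sqrt{2m\kappa\log(1+3^qm)}$.

Hence there is $m=m(\gamma)$ with $\mathbb P(J\ge m)\le1/2$ for every tree. The continuation of a tree from any node is again a tree. So $\mathbb P(J\ge am)\le2^{-a}$ for integers $a\ge0$, and $\Psi_\gamma\le2m(\gamma)$.

Joining trees for $h$ and $h'$ by a first step from their midpoint gives
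$$\Psi_\gamma\Big(\frac{h+h'}2\Big)\ge\frac{\Psi_\gamma(h)+\Psi_\gamma(h')}2+\mathbf 1\{\|h-h'\|_\infty>2\gamma\}.$$
Put $c_k=2^{-k}/m(2^{-k})$ and $\Psi=\sum_{k\ge0}c_k\Psi_{2^{-k}}$. Then $\Psi$ is bounded, and
$$\|h-h'\|_\infty>2^{1-k}\ \Longrightarrow\ \Psi\Big(\frac{h+h'}2\Big)-\frac{\Psi(h)+\Psi(h')}2\ge c_k.\tag{9}$$

**Step 2: confidence sets.** Let $\mathcal H_0\subseteq\mathcal H$ be countable, pointwise dense and closed under midpoints. Enumerate by $j\ge1$ all tuples $(s,s',u,a)$ of two scripts, a vector $u\in U$ and a rational $a>0$. For the $j$-th tuple, put
$$I_{j,t}=\mathbf 1\{\langle u,g_{s,t}-g_{s',t}\rangle>a\},\qquad n_{j,T}=1+\sum_{t\le T}I_{j,t}.$$
For an integer $b\ge1$, let $C_t(b)$ consist of those $h\in\mathcal H_0$ for which
$$\Big|\sum_{i\le T}I_{j,i}\langle u,y_i-h(x_i)\rangle\Big|<b\,j\,n_{j,T}^{3/4}\tag{10}$$
holds for all $j,T<t$. Let $b_t$ be the least $b$ with $C_t(b)\ne\emptyset$, and put $\psi_t=\sup_{C_t(b_t)}\Psi$. Select as $h_t$ the first member of $C_t(b_t)$ with $\Psi(h_t)>\psi_t-1/t$. This choice is measurable because $\mathcal H_0$ is countable.

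The martingale $X_{j,T}=\sum_{i\le T}I_{j,i}\langle u,w_i\rangle n_{j,i}^{-3/4}$ has second moment at most $\sigma^2\sum_{n\ge2}n^{-3/2}\le2\sigma^2$. Doob's inequality gives
$$\mathbb P\Big(\sup_T|X_{j,T}|\ge bj/2\Big)\le8\sigma^2/(bj)^2 .$$
By summation by parts, the left-hand side of (10) for $h=f$ is at most $2n_{j,T}^{3/4}\sup_i|X_{j,i}|$. Sum the probabilities over $j$ and let $b\to\infty$. Almost surely, $f$ satisfies (10) for some $b$ and all $j,T$.

Each $C_t(b)$ is defined by finitely many strict inequalities at finitely many inputs. For this $b$ it is therefore non-empty, by density. So the non-decreasing sequence $b_t$ is eventually constant.

**Step 3: convergence.** From then on, the sets $C_t(b_t)$ decrease and are closed under midpoints, and $\psi_t$ decreases to a limit $\psi_\infty$. For $t'>t$,
$$\Psi\Big(\frac{h_t+h_{t'}}2\Big)-\frac{\Psi(h_t)+\Psi(h_{t'})}2\le\psi_t-\psi_\infty+\frac1t\longrightarrow0 .$$
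By (9), $h_t$ converges uniformly to some $h_\infty$. This limit satisfies the non-strict form of (10) for all $j,T$.

Suppose that $h_\infty(x_t)-f(x_t)\not\to0$. Then there are $u\in U$ and a rational $a>0$ with $\langle u,h_\infty(x_t)-f(x_t)\rangle>2a$ infinitely often. Apply Lem. 3 to a member of $\mathcal H$ close to $h_\infty$, and to $f$. We obtain scripts $s$ and $s'$ whose predictions are eventually within $a/4$ of $h_\infty(x_t)$ and $f(x_t)$, respectively.

For the tuple $(s,s',u,a)$, we then have $I_{j,t}=1$ infinitely often. In all but finitely many of these rounds, $\langle u,h_\infty(x_t)-f(x_t)\rangle>a/2$. The sums in (10) for $h_\infty$ and $f$ thus differ by at least $an_{j,T}/2-O(1)$. This is impossible, since both are $O(n_{j,T}^{3/4})$. Hence $h_\infty(x_t)-f(x_t)\to0$, and uniform convergence of $h_t$ finishes the proof. ∎

### 6.4 Derivation of Thm. 4

**(a)** Let $L$ be the given learner and $\mathfrak d$ the metric. For each $k\ge1$, keep a list $S_k$, initially empty, and put $p_{k,t}=L(S_k;x_t)$. Append $(x_t,y_t)$ to $S_k$ exactly when $\mathfrak d(p_{k,t},y_t)>2^{-k}$.

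If $S_k$ grew without bound, it would form an exactly labelled sequence on which every error of $L$ exceeds $2^{-k}$. This contradicts the hypothesis. Hence $\mathfrak d(p_{k,t},y_t)\le2^{-k}$ for all large $t$.

We combine the scales in the manner of [8]. Predict $p_{k_t,t}$, where $k_t$ is the largest $k\le t$ with $\mathfrak d(p_{i,t},p_{k,t})\le2^{1-i}$ for all $i\le k$. Every fixed $K$ eventually meets this condition. From then on $k_t\ge K$, and the error is at most $3\cdot2^{-K}$.

**(b)** The implications $3\Rightarrow2\Rightarrow1$ are immediate. For $1\Rightarrow3$ we use a measure-theoretic version of the locking sequences of Blum and Blum [3].

Let $L$ satisfy condition 1. For $n\ge1$, a tuple $\mathbf x\in\mathcal X^n$ and a dyadic cube $Q\subset(\mathbb R^q)^n$, define
$$g_{\mathbf x,Q}(x)=\frac1{|Q|}\int_QL\big((\mathbf x_i,\mathbf y_i)_{i\le n};x\big)\,d\mathbf y .$$

*Claim.* For every non-empty countable $W\subseteq\mathcal X$, every $h\in\mathcal H$ and every $\epsilon>0$, there are $n$, $\mathbf x\in W^n$ and $Q$ with $\sup_W\|g_{\mathbf x,Q}-h\|\le2\epsilon$.

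To prove this, consider the Borel sets
$$Y_{\mathbf x}=\Big\{\mathbf y:\ \sup_{x\in W}\big\|L\big((\mathbf x_i,\mathbf y_i)_{i\le n};x\big)-h(x)\big\|\le\epsilon\Big\}.$$
Suppose that $Y_{\mathbf x}$ is Lebesgue-null for every tuple $\mathbf x$ from $W$. Define a Gaussian process with target $h$ as follows. The next input is the first element of $W$ at which $L$ would err by more than $\epsilon$, or the first element of $W$ if there is none.

The second case occurs after the inputs $\mathbf x$ only if $(h(\mathbf x_i)+w_i)_{i\le n}\in Y_{\mathbf x}$. This event has probability zero, and there are countably many tuples. So almost surely every error after the first round exceeds $\epsilon$, contradicting condition 1.

Some $Y_{\mathbf x}$ therefore has positive measure. By Lebesgue's density theorem, some dyadic cube satisfies $|Q\setminus Y_{\mathbf x}|\le\epsilon|Q|/2$. All errors are at most 2, so averaging over $Q$ proves the claim.

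Now take one centre for each finite tuple of times $(t_1,\dots,t_n)$ and each dyadic cube $Q$. It predicts $g_{(x_{t_1},\dots,x_{t_n}),Q}(x_t)$ once $t\ge\max_it_i$, and 0 before. Pair each centre with every radius $1/k$, $k\ge1$. Add an expert 0 that always predicts 0, and run (1)–(2) with any positive weights of sum 1.

On a given path with target $f\in\mathcal H$, apply the claim to $W=\{x_1,x_2,\dots\}$ and $h=f$. For every $k$, some expert of radius $1/k$ misses finitely often. By (3), condition 3 holds.

Finally, let $\mathcal X$ be countable. Under condition 1, the claim with $W=\mathcal X$ puts $\mathcal H$ in the uniform closure of a countable set, so $\mathcal H$ is separable. Conversely, a uniformly dense sequence in $\mathcal H$ can serve as the centres, and (3) again gives condition 3. ∎
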